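Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE ERROR OF KROTOV'S POINTWISE BOUND ON A SET OF FUNCTIONS WITH BOUNDED DERIVATIVE

**Abstract.** Krotov bounded a functional on curves with bounded derivative from below by minimizing a function $S$ at each point. We find the exact exponent of the worst-case error of this bound when the curves lie in a strip, the derivative is bounded by a quantity of order $M\to\infty$, the data are of class $C^r$, and the minimum of $S$ is attained at a nonpositive slope. The exponent is $2/3$ for all $2\le r\le3$, and $(r^3-r^2+2r)/(r^3+2r^2-5r+6)$ for $r\ge3$. For integrands concave in the derivative it is $r^2/(r^2+2r-2)$ when $r\ge2$. We construct examples attaining these exponents and prove upper bounds that match them up to a factor $M^{o(1)}$.

---

We study the infimum of the functional

$$I=\int_0^1F(x,y,p)\,dx \tag{1}$$

over piecewise smooth curves for which

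$$y'=Mg(x,y,p);\qquad |p|\le1;\qquad 0\le y\le1;\qquad y(0)=a_1,\quad y(1)=b_1 . \tag{2}$$

Here $M$ is large and $a_1,b_1\in[0,1]$. Fix real numbers $r\ge1$ and $A\ge1$. The functions $F,g$ are given on $\mathbb R\times[0,1]\times[-1,1]$ and have $C^r$ norms at most $A$ (Hölder norms for fractional $r$). Also $g_p\ge1/A$ and $\pm g(x,y,\pm1)\ge1/A$. The letters $c,C$ denote positive constants depending only on $r$ and $A$, and $\asymp$ denotes equality up to such factors.

Let $F_+,g_+$ be the values of $F,g$ at $p=1$. For $-1\le q<1$ put

$$S(x,y,q)=\frac{F(x,y,q)\,g_+-F_+\,g(x,y,q)}{g_+-g(x,y,q)},\qquad m(x)=\inf_{y,q}S(x,y,q). \tag{3}$$

The function $S$ is bounded, and for $r\ge2$ it is $C$-Lipschitz in $x$. For $r<2$ we assume that it is $A$-Lipschitz in $x$.

Krotov's bound ([1]) is obtained as follows. Let $x=X(\tau,y)$, with $X(\tau,0)=\tau$, be the trajectories with $p=1$. Set

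$$\Phi(\tau,y)=\int_0^y\frac{F_+}{Mg_+}\big(X(\tau,\eta),\eta\big)\,d\eta,\qquad S_M=X_\tau\,S(X,y,q)-\Phi_\tau .$$

Along a curve (2) the parameter $\tau$ runs monotonically from some $\tau_0$ to some $\tau_1$, and $F\,dx=S_M\,d\tau+d\Phi$. Hence

$$\inf I\ \ge\ K_M=\int_{\tau_0}^{\tau_1}\inf_{y,q}S_M\,d\tau+\Phi(\tau_1,b_1)-\Phi(\tau_0,a_1),$$

where $y$ ranges over the values taken by curves (2) at the given $\tau$. Theorem 1 of ([1]) gives equality when the pointwise minimizers satisfy certain admissibility inequalities. We ask how large the error $D_M=\inf I-K_M$ can be without those inequalities.

The quantities $X-\tau$, $X_\tau-1$, $\Phi$, $\Phi_\tau$ are $O(1/M)$, and every $y\in[0,1]$ is available when $C/M\le\tau\le1-C/M$. Therefore

$$D_M=\inf I-\int_0^1m(x)\,dx+O(1/M). \tag{4}$$

Some hypothesis is needed for $D_M$ to tend to zero: for $F=p^2$, $g=p$ we have $m=-1$ and $I\ge0$. We consider two classes of pairs $(F,g)$.

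The class $\mathcal K_2$ consists of the pairs for which, at every $x$, the infimum in (3) is attained at a point where $g(x,y,q)\le0$. This is what condition (16) of ([1]) requires of a constant function $y$.

The class $\mathcal K_1$ consists of the pairs for which $F$ is a concave function of $g$ for fixed $x,y$. It includes the problems affine in $p$. In this class $S$ is nondecreasing in $q$, so one may take $q=-1$, and $\mathcal K_1\subset\mathcal K_2$. Thus in $\mathcal K_d$ the minimization is over $d$ variables.

We shall prove that

$$\sup_{\mathcal K_d}D_M=M^{-\beta_d+o(1)},$$

where $\beta_1=\beta_2=r/(r+1)$ for $1\le r\le2$, and

$$\beta_1=\frac{r^2}{r^2+2r-2}\quad(r\ge2);\qquad
\beta_2=\begin{cases}2/3,&2\le r\le3,\\[4pt] \dfrac{r^3-r^2+2r}{r^3+2r^2-5r+6},&r\ge3.\end{cases} \tag{5}$$

The lower bound is Theorem 1 and the upper bound is Theorem 3.

Put $\nu_d=1/\beta_d-1$. For $d=2$, $r>3$ both bounds use the following scales, which depend on a small parameter $\rho$:

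$$T=\rho^{(r-3)/2},\qquad w_*=T\rho,\qquad h=w_*\rho^{r/(r-2)},\qquad \mu=T^{r-2},\qquad \varepsilon=h^r. \tag{6}$$

Substitution gives

$$\sqrt{\mu/\varepsilon}=\varepsilon^{-\nu_2}=T^{-1}h^{-2}(h/w_*)^{2/r},\qquad T^{-1}w_*^{\,r-3}=\mu . \tag{7}$$

We begin with smooth functions whose minimum oscillates rapidly. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer.

**Lemma 1.** *Let $d\in\{1,2\}$. For every small $\varepsilon$ there are $\ell>0$ and a smooth function $s$ on $\mathbb R\times[-1,2]^d$ with $\|s\|_{C^r}\le C$ such that*

$$c\,\varepsilon\langle x/\ell\rangle^2\le\min_{z\in[-1,2]^d}s(x,z)\le\min_{z\in[0,1]^d}s(x,z)\le C\varepsilon\langle x/\ell\rangle^2. \tag{8}$$

*Here $\ell\asymp\varepsilon^{\nu_d}$, except that $\ell\asymp(\varepsilon\log\frac1\varepsilon)^{1/2}$ when $d=2$, $r=3$.*

**Proof.** For $r\le2$ take $\ell=\varepsilon^{1/r}$ and $s=\varepsilon\sin^2(\pi x/\ell)$. From now on $r>2$.

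Let $d=1$. Choose $h\asymp\varepsilon^{1/r}$ and $T\asymp h^{1-2/r}$, both reciprocals of integers, and put

$$s(x,z)=T^r\sin^2\pi(x/T-z)+h^r\sin^2(\pi z/h),\qquad \ell=Th. \tag{9}$$

The $C^r$ norm is bounded. Since $h^{r-2}\asymp T^r$, we have

$$s\asymp T^r\big(\langle x/T-z\rangle^2+\operatorname{dist}(z,h\mathbb Z)^2\big).$$

As $\mathbb Z\subset h\mathbb Z$, the triangle inequality gives the lower bound in (8) for all real $z$. Taking for $z$ the fractional part of $x/T$ gives the upper bound. Note that $1/\ell$ is an integer.

Let $d=2$. Take $n=4^k$ and define

$$L_l=L_0+\dots+L_{l-1}+w\,4^{l/(r-1)}\qquad(0\le l<k),$$

with $w$ chosen so that $\sum L_l=1/2$. This sum equals $w\sum_l2^{k-1-l}4^{l/(r-1)}$. Thus $w\asymp n^{-1/(r-1)}$ for $r<3$, $w\asymp n^{-1/2}/k$ for $r=3$, and $w\asymp n^{-1/2}$ for $r>3$.

Write $i\in\{0,\dots,n-1\}$ in base 4, regard its digits as vectors $e_l\in\{0,1\}^2$, and put $z_i=(\frac14,\frac14)+\sum L_le_l$. The highest digit in which $i$ and $j$ differ shows that

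$$|z_i-z_j|^{r-1}\ge w^{r-1}|i-j|/4 .$$

Extend $z_i$ to all $i\in\mathbb Z$ with period $n$, and set

$$T=wn^{1/(r-1)}\le C,\quad \mu=T^{r-2},\quad \Delta=T/n,\quad \xi_i=(i\Delta,z_i),\quad P_i=\mu(x-i\Delta)^2 .$$

Then $\mu\Delta=w^{r-1}$, $\Delta=o(w)$, and

$$\mu\Delta|i-j|\le C|\xi_i-\xi_j|^{r-1}. \tag{10}$$

For $|i-j|\le n/2$ this follows from the preceding inequality, because the residues of $i,j$ differ by at least $|i-j|$. For the other pairs it follows from $|\xi_i-\xi_j|\ge\Delta|i-j|\ge T/2$.

By (10) the points $\xi_i$ are $cw$-separated. Moreover, the affine function $P_i-P_j$ has slope $O(|\xi_i-\xi_j|^{r-1})$ and value $O(|\xi_i-\xi_j|^r)$ at $\xi_j$. These are the hypotheses of Whitney's extension theorem ([2], Ch. VI). His formula is $G=\sum\varphi_KP_{i(K)}$, where $\varphi_K$ is a Whitney partition of unity and $\xi_{i(K)}$ is a point nearest to the cube $K$. It gives a smooth function $G\ge0$ on $\mathbb R\times[-1,2]^2$ with $\|G\|_{C^r}\le C$. For some $\omega=cw$ the cubes $\xi_i+\omega[-3,3]^3$ are disjoint, lie in $\mathbb R\times[0,1]^2$, and $G=P_i$ on them.

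Let $\chi_i$ be the copy, rescaled to the $i$-th cube, of a fixed smooth function with values in $[0,1]$ that equals 1 on $[-2,2]^3$ and is supported in $(-3,3)^3$. We take

$$s=\Big(1-\sum\chi_i\Big)(G+w^r)+\sum\chi_is_i ,$$

with $s_i$ defined as follows.

For $r\le3$ let $s_i=P_i$, $\ell=\Delta$ and $\varepsilon=\mu\Delta^2\le w^r$. Then (8) holds and the norm is bounded. The assertion about $\ell$ follows from $\mu\asymp1$ for $r<3$ and $\mu\asymp1/k$ for $r=3$.

For $r>3$ put $\rho=w/T$, so that $T\asymp\rho^{(r-3)/2}$ and $\Delta/w=\rho^{r-2}$. Let $s',\ell'$ be given by (9) for $\varepsilon'=\rho^{r^2/(r-2)}$. Then $\varepsilon'/\ell'^2\asymp\Delta/w$. With $u=(z-z_i)/\omega$, set

$$s_i=\mu(x-i\Delta-\Delta u_1)^2+w^rs'(u_1,u_2),\qquad \ell=\Delta\ell',\qquad \varepsilon=w^r\varepsilon'\asymp\mu\ell^2 .$$

In coordinates scaled to the cube, $s_i-P_i$ has $C^r$ norm $O(\mu\Delta w+w^r)=O(w^r)$. Hence $\|s\|_{C^r}\le C$. Since $i\Delta\in\ell\mathbb Z$,

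$$s_i\ge c\varepsilon\Big[\Big(\frac{x-i\Delta-\Delta u_1}{\ell}\Big)^2+\Big\langle\frac{\Delta u_1}{\ell}\Big\rangle^2\Big]\ge c\varepsilon\langle x/\ell\rangle^2 .$$

Together with $w^r\ge\varepsilon$, this gives the lower bound in (8). For the upper bound at $x\in[i\Delta,(i+1)\Delta]$, take $u_1=x/\Delta-i$ and minimize over $u_2\in[0,1]$; at these points $\chi_i=1$. Up to constants the parameters are those of (6), with $w_*=w$, so $\ell\asymp\varepsilon^{\nu_2}$ by (7).

As $k$ varies, consecutive values of $\varepsilon$ have bounded ratios. This yields the lemma for every small $\varepsilon$. ∎

**Theorem 1.** *Let $d\in\{1,2\}$ and $g=p$.*

*1) For every large $M$ there is an $F$ with $(F,g)\in\mathcal K_d$ and $D_M\ge cM^{-\beta_d}$. When $d=2$, $r=3$, the right side is to be divided by $(\log M)^{1/2}$.*

*2) There is a single $F$ with $(F,g)\in\mathcal K_d$ and $D_M\ge cM^{-\beta_d}(\log M)^{-2r-5}$ for all large $M$.*

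*For $d=1$ these functions are affine in $p$.*

**Proof.** Take $s$ from Lemma 1, scaled so that $s\le1$. Substitute $z_1=10y-2$ and, if $d=2$, $z_2=10p+8$. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 for $z\in[0,1]^d$ and supported in $z\in(-1,2)^d$. Let $\tilde\chi(y,p)=\chi(y-\frac12,p)$. Put $e=c_1\varepsilon$ and

$$S=1-\chi\,(1-s)-\tilde\chi\,(1-e),\qquad F=(1-p)S. \tag{11}$$

Then $F_+=0$, so this $S$ is the function (3). Its minimum is attained at a negative $p$. After multiplication of $F$ by a small constant, which we suppress, the pair belongs to $\mathcal K_d$.

By (8), the constants $c_1$ and $c_2<1/4$ can be chosen so that

- $S-m\ge c\varepsilon$ when $y\le0.6$ and $\langle x/\ell\rangle\ge1/4$;
- $S-m\ge c\varepsilon$ when $y\ge0.4$ and $\langle x/\ell\rangle\le c_2$;
- $S-m\ge1/2$ when $0.4\le y\le0.6$.

Here $\tau=x-y/M$ and $d\tau=(1-p)\,dx$. Consequently

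$$I=\int_0^1m\,dx+\int\big[S(\tau,y,p)-m(\tau)\big]\,d\tau+O(1/M).$$

Consider the part of a curve on which $\tau$ traverses a period $[j\ell,(j+1)\ell]$. If $y\le0.6$ throughout the middle half of the period, or $y\ge0.4$ throughout its final part of length $c_2\ell$, then the period contributes at least $c\varepsilon\ell$ to the second integral. Otherwise the curve descends through the band $0.4\le y\le0.6$ during the period. On this descent $\tau$ grows by at least $0.2/M$, so the contribution is at least $0.1/M$. Summing and using (4), we get

$$D_M\ge c\min\big(\varepsilon,\ 1/(M\ell)\big)-C/M .$$

The choice $\varepsilon=M^{-\beta_d}$ proves 1).

For 2), let $s_k,e_k,\ell_k$ correspond to $\varepsilon_k=2^{-k}$, $k\ge k_0$. Take smooth functions $\varphi_k\ge0$ supported in $(\frac1{k+1},\frac1k)$, equal to $k^{-2r-2}$ on the middle half of that interval, with $\|\varphi_k\|_{C^r}\le Ck^{-2}$. In (11) replace $s$ by $\sum\varphi_ks_k$ and $e$ by $\sum\varphi_ke_k$. Given $M$, choose $k$ with $\varepsilon_k\asymp M^{-\beta_d}$. The middle half of the $k$-th interval contains at least $ck^{-2}/\ell_k$ periods. By the argument above, each contributes at least $c\min(k^{-2r-2}\varepsilon_k\ell_k,\,1/M)$. ∎

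To show that no example has a smaller exponent, we must select near-minimizers with small total variation. Let $Z=[0,1]^d$, and let $H$ be any function on $[0,1]\times Z$ with $\|H\|_{C^r}\le C$. We now write $m(x)=\min_zH(x,z)$ and fix a minimizer $z(x)$ for each $x$. The Taylor polynomial of a $C^\alpha$ function always means the one of the largest degree below $\alpha$.

Call a set or map *tame* if it is semialgebraic and the number and degrees of the polynomials describing it are bounded in terms of $r$. Their coefficients are unrestricted. We use the following known facts, in which constants depend only on the dimension and on these bounds.

(a) A tame subset of an $n$-cube, of relative volume $O(1/b)$, meets $O(b^{n-1})$ of its $b^n$ equal subcubes ([3]).

(b) For a polynomial $P$ on a cube of side $w$, the values of $P$ on $\{|\nabla P|\le\lambda\}$ lie in $C$ intervals of length $\lambda w$. This is Yomdin's quantitative Sard theorem ([3]).

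(c) For a nonzero polynomial of degree at most $k$ on a cube, the set $\{|P|\le t\max|P|\}$ has relative volume at most $Ct^{1/k}$ ([4]).

(d) A tame subset of the unit cube is the union of the images of $C$ tame $C^2$ maps of cubes $(0,1)^k$ with $C^2$ norms at most $C$. The first component of each map can be taken to depend only on the first variable, and to be constant or strictly monotone. This is the Yomdin–Gromov lemma in triangular form ([5,6]).

(e) A sequence in $N\ge2$ symbols with no immediate repetition, and with no alternating subsequence $i,j,i,j,\dots$ longer than a fixed bound, has length $O(N\log N)$ ([7]).

Fix a small $\varepsilon$. A *piece* is a pair of tame maps $\gamma:K\to Z$, $V:K\to\mathbb R$ on an interval $K$ such that $H(x,\gamma(x))\le V(x)$. It *serves* a point $x\in K$ if $V(x)\le m(x)+C\varepsilon$.

One constant piece serves any interval of length at most $\varepsilon$. One piece also serves all $x$ for which $(x,z(x))$ lies in a given box with sides $O(\varepsilon^{1/r})$. To see this, take for $\gamma(x)$ the lexicographically first minimizer in the box of the Taylor polynomial of $H$, and for $V$ its minimum plus $C\varepsilon$.

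**Lemma 2.** *Let $V_0$ be a tame function on a segment $K$. Let $\Gamma$ be a family of tame maps $K\to Z$ such that each function $f=H(x,\gamma(x))-V_0(x)$, $\gamma\in\Gamma$, is of class $C^2$ and satisfies*

$$|K|\,|f'|+|K|^2|f''|\le\eta .$$

*Then $C(1+\sqrt{\eta/\varepsilon})$ pieces on non-overlapping intervals serve every $x\in K$ at which $z(x)=\gamma(x)$ for some $\gamma\in\Gamma$.*

**Proof.** Rescale $K$ to $[0,1]$. Let $\phi$ be the infimum of the functions $f$, and let $n=\lceil\sqrt{\eta/\varepsilon}\,\rceil$. The function $\phi-\eta x^2/2$ is concave, and its derivative has variation at most $3\eta$. Cut $K$ into $Cn$ intervals of length at most $1/n$, inside each of which this derivative varies by at most $\eta/n$.

On such an interval $|\phi-l|\le C\varepsilon$ for an affine function $l$. Choose $f$ with $f(a)\le\phi(a)+\varepsilon$ at the midpoint $a$. Then

$$(f-l)(a+t)\le2(f-l)(a)-(f-l)(a-t)+\eta t^2\le C\varepsilon$$

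throughout the interval. Take the corresponding $\gamma$ and $V=V_0+l+C\varepsilon$. ∎

**Lemma 3.** *Let $J$ be a segment and let $Y\subset J\times[-2,2]^{d+1}$ be tame. There is a set $\Omega\subset J$ of at most $C$ points, including the ends, with the following property. Over any component $U$ of $J\setminus\Omega$, every point of $Y$ lies on the graph, contained in $Y$, of a tame $C^2$ map $\vartheta$ defined on $U$ with*

$$|\vartheta^{(j)}(x)|\le C\operatorname{dist}(x,\partial U)^{-j}\qquad(j=1,2).$$

**Proof.** Rescale and apply (d). Put in $\Omega$ the ends of the ranges of the first components. Each nonconstant first component has a tame inverse $\theta$ with values in $(0,1)$. Add boundedly many points so that between them every $\theta$ is $C^2$, and $\theta',\theta''$ are monotone and of constant sign. The mean value theorem then gives $|\theta'|\le\operatorname{dist}^{-1}$ and $|\theta''|\le4\operatorname{dist}^{-2}$. In the map that covers the given point, substitute $\theta(x)$ for the first variable and keep the others fixed. ∎

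Let $J$ be a segment and $x_0\in J$. A polynomial $P(x,u)$ of degree at most $r$ is called an *$\eta$-model for $x_0$ on $J$* if there is an affine map $\Lambda:[0,1]^d\to Z$, possibly constant, whose image contains $z(x_0)$, and for which $R=H(x,\Lambda u)-P(x,u)$ satisfies

$$|J|^i\,|\partial_x^i\partial_u^\alpha R|\le\eta\quad\text{on }J\times[0,1]^d\qquad(i+|\alpha|\le2).$$

The next lemma is the main step. Its cost does not depend on the number of models.

**Lemma 4.** *Let $J_1,\dots,J_b$ be subsegments of $J\subset[0,1]$, with no point lying in more than three of them. There are at most*

$$Cb^C\log(1/\varepsilon)\,\big(1+\sqrt{\eta/\varepsilon}\,\big)$$

*pieces with the following property. For every polynomial $P$, at most $C$ of the $J_i$ contain an unserved point having $P$ as an $\eta$-model on $J$.*

**Proof.** Let $E_P$ be the set of points with model $P$, and let $m_P=\min_uP$. If $E_P\ne\emptyset$, then $m\le m_P+\eta$ on $J$, and $m_P\le m+\eta$ on $E_P$.

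For a pair $P,P'$ apply Lemma 3 to

$$Y=\{(x,u,\sigma)\in J\times[0,1]^d\times[-2,2]:\ P(x,u)-m_{P'}(x)=\eta\sigma\}.$$

Add to $\Omega$ the boundary points of $\{m_P\ge m_{P'}-2\eta\}$. The resulting set $\Omega(P,P')$ has at most $k_0=C$ points. Put $k=3k_0+1$.

For each collection of $k$ of the segments $J_i$, choose one *reference* polynomial $P'$ such that $E_{P'}$ meets all of them, if such a polynomial exists. There are at most $b^k$ references.

Cover each $J_i$ by two end intervals of length at most $\varepsilon$ and by $C\log(1/\varepsilon)$ segments $K\subset J_i$ with $\operatorname{dist}(K,\partial J_i)\ge|K|$. Serve the end intervals by constant pieces. For each $K$ and each reference $P'$ apply Lemma 2 with $V_0=m_{P'}$, with $C\eta$ in place of $\eta$, and with $\Gamma$ consisting of all the maps allowed there. These are our pieces.

Suppose that $k$ of the segments contain unserved points of one set $E_P$. This collection has a reference $P'$, and one of its segments, $J_i$, avoids $\Omega(P,P')$. At a point of $E_{P'}\cap J_i$ we have $m_P\ge m-\eta\ge m_{P'}-2\eta$. Hence $m_P\ge m_{P'}-2\eta$ on all of $J_i$.

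Let $x_0\in E_P\cap J_i$ be unserved, with $z(x_0)=\Lambda u_0$. Then

$$m_{P'}(x_0)-2\eta\le P(x_0,u_0)\le m(x_0)+\eta\le m_{P'}(x_0)+2\eta .$$

So $(x_0,u_0)$ determines a point of $Y$. Let $(u(x),\sigma(x))$ be the map of Lemma 3 through this point, and put $\gamma=\Lambda u$. Then

$$H(x,\gamma(x))-m_{P'}(x)=\eta\sigma(x)+R(x,u(x)).$$

On the segment $K$ containing $x_0$, the right side satisfies the inequality of Lemma 2 with $C\eta$. Since $\gamma(x_0)=z(x_0)$, the point $x_0$ is served, a contradiction. ∎

**Theorem 2.** *Let $d\in\{1,2\}$, $\|H\|_{C^r}\le C$, $\delta>0$ and $0<\varepsilon<1$. Then $[0,1]$ can be divided into at most $C_\delta\,\varepsilon^{-\nu_d-\delta}$ intervals, on each of which there are tame maps $\gamma,V$ with*

$$m(x)\le H(x,\gamma(x))\le V(x)\le m(x)+\varepsilon .$$

*For $r\le d+1$ one may take $\delta=0$. The exponent $\nu_d$ cannot be decreased.*

**Proof.** The last assertion follows from Lemma 1, since a tame function can approximate the minimum in (8) within a small multiple of $\varepsilon$ over at most $C$ periods. For the rest it suffices to take $\varepsilon$ small and to reach accuracy $C\varepsilon$.

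If $2\le r\le d+1$, apply Lemma 2 with $V_0=0$ and constant maps. If $r<2$, first mollify $H$ in $x$ at the scale $h=\varepsilon^{1/r}$ with an even kernel. This changes $H$ by $O(\varepsilon)$, and Lemma 2 applies with $\eta=Ch^{r-2}$.

Let $r>d+1$. For $d=1$ put $h=\varepsilon^{1/r}$, $T=h^{1-2/r}$, $\mu=T^{r-2}$ and $w_*=h$. For $d=2$ use (6). Round $T,w_*,h$ to powers of two. In both cases

$$N:=\sqrt{\mu/\varepsilon}\asymp\varepsilon^{-\nu_d}.$$

Let $B\asymp\varepsilon^{-\delta}$ be a power of two. Write $a\preceq a'$ for $a\le C_\delta B^Ca'$, where $C$ does not depend on $\delta$.

It is enough to serve $[0,1]$ with $\preceq N$ pieces. Indeed, at each $x$ choose the piece with the least $V(x)$, breaking ties by a fixed order. By tameness two pieces alternate at most $C$ times, so (e) gives $\preceq N$ intervals. Since $\delta$ is arbitrary, this proves the theorem.

We shall repeatedly *descend* from one dyadic length to a smaller one, dividing by $b=B$ at each step except the last, where $b\le B$. All lengths exceed $\varepsilon^C$, so a descent has $O(1/\delta)$ steps. A factor $C$ per step is therefore absorbed by $\preceq$, as are powers of $\log(1/\varepsilon)$.

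*1) Descent from $T$ to $w_*$.* Start with all $T^{-d-1}$ dyadic cubes of side $T$ in $[0,1]\times Z$. The points $x$ for which $(x,z(x))$ lies in a given cube of side $v$ have a common $Cv^r$-model, the Taylor polynomial of $H$.

Apply Lemma 4 to every dyadic segment of length $v$ and its $b$ equal parts. This costs $\preceq v^{-1}\sqrt{v^r/\varepsilon}\le CN$ pieces. In each cube the unserved part of the graph of $z(x)$ now occupies at most $Cb^d$ subcubes. At the end it lies in $\preceq T^{-1}w_*^{-d}$ cubes of side $w_*$.

For $d=1$ these are $\preceq N$ cubes of side $h$, and one piece for each completes the proof. From now on $d=2$, $r>3$. We have $\nu_1\le\nu_2$, so the case $d=1$, applied to the sides of $Z$, serves all $x$ with $z(x)\in\partial Z$. At the remaining points $H_z(x,z(x))=0$.

*2) Control of $H_{xxz}$.* Halve the remaining cubes repeatedly, discarding those with no unserved point. Stop at a cube of side $w$ as soon as $w=h$ or

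$$|H_{xxz}|\le\mu/w\quad\text{on the cube.} \tag{12}$$

We claim that the number $n_w$ of stopped cubes of side $w$ satisfies

$$n_w\preceq T^{-1}w^{-2}(w/w_*)^{2/r}. \tag{13}$$

For $w=w_*$ this was proved in step 1. For $w<w_*$ define $\Theta$ by $\Theta^{r-3}=\mu/w$. Call a dyadic cube *marked* if it contains a zero of $H_z$ and a point where $|H_{xxz}|>\Theta^{r-3}/2$. All proper ancestors of a stopped cube of side $w$ are marked. If marked cubes exist, then $\Theta\le C$.

In a marked cube of side $v$, some component of $H_z$ has a Taylor polynomial $P$ with $\max|P|\ge c\,\Theta^{r-3}v^2$. At the zeros of $H_z$ we have $|P|\le Cv^{r-1}$. If $v\le\Theta B^{-C}$ with $C$ large, then (c) and (a) show that at most $Cb^2$ subcubes are marked. Descending from the side $\asymp\Theta B^{-C}$, we obtain $n_w\preceq\Theta^{-1}w^{-2}$. This bound is trivial if $2w$ exceeds that side.

It remains to check that

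$$\Theta/T\asymp(T/w)^{1/(r-3)}\ge c\,(w_*/w)^{2/r}.$$

Both sides are powers of $w$, so it suffices to check $w=w_*$ and $w=h$. The first case is clear. By (6) the second amounts to $\frac{2(r-1)}{(r-2)(r-3)}\ge\frac2{r-2}$. This proves (13).

From (13) and (7) we get

$$n_w\,(w/h)^{2-2/r}\preceq N,\qquad n_w\,w^{r-1}\preceq\mu . \tag{14}$$

In particular $n_w\preceq N$. The cubes of side $h$ receive one piece each. All other stopped cubes satisfy (12).

*3) Localization in $x$.* Fix $w>h$. Put $\lambda_0=Bw^{r-2}$ and fix $\lambda=2^j\lambda_0$, $j\ge0$. For a stopped cube $Q$ of side $w$, let $E$ be the set of unserved $x$ with $(x,z(x))\in Q$ and

$$\lambda<|H_{xz}(x,z(x))|\le2\lambda ,$$

the left inequality being omitted when $\lambda=\lambda_0$. Only $O(\log^2(1/\varepsilon))$ pairs $(w,\lambda)$ occur, so we may treat each separately.

Let $J$ be a segment in the $x$-side of $Q$, let $x_0\in J$, and put $a(z)=H_x(x_0,z)$. By (12),

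$$|\nabla a(z(x))|\le2\lambda+\mu|J|/w\qquad(x\in E\cap J).$$

Apply (b) to the Taylor polynomial of $a$. It follows that $E\cap J$ splits into $C$ *groups*, on each of which $a(z(x))$ varies by at most $C(\lambda w+\mu|J|)$. For $x,x'$ in one group, the difference $f=H(\cdot,z(x'))-H(\cdot,z(x))$ satisfies on $J$

$$f(x)\ge0\ge f(x'),\qquad |f'|\le C(\lambda w+\mu|J|),\qquad |f''|\le2\mu . \tag{15}$$

Let $t$ be the largest power of two not exceeding $\min(w,\lambda w/(2\mu))$. If $J$ is dyadic and $|J|>t$, then $\lambda w\le2\mu|J|$. Also $|J|^r\le C\mu|J|^2$. By (15), the points of a group then have a common $C\mu|J|^2$-model on $J$, with constant maps $\Lambda$. It is the Taylor polynomial of $H(\cdot,z(x))$ for any one member $x$.

Descend from $|J|=w$ to $|J|=t$, keeping track of the pairs $(Q,J)$ that contain unserved points of $E$. Apply Lemma 4 once to each segment $J$ that occurs, however many cubes share it. Each pair leaves at most $C$ successors. A segment costs $\preceq1+|J|N$ pieces, so each step costs $\preceq n_w+N\preceq N$. We are left with $\preceq n_w$ pairs $(Q,J)$ with $|J|=t$.

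If $\lambda=\lambda_0$, apply Lemma 2 to each group of each remaining pair. Use constant maps, and take for $V_0$ the Taylor polynomial just described. By (15) we may take $\eta=C(\lambda_0w)^2/\mu$. By (14) the total cost is

$$\preceq n_w\big(1+w^{r-1}N/\mu\big)\preceq N .$$

*4) The case $\lambda>\lambda_0$.* Fix a remaining pair $(Q,J)$ and one of its groups $E'$. By (14) it suffices to serve $E'$ with $\preceq(w/h)^{2-2/r}$ pieces.

Fix $z_0$ in the $z$-face of $Q$ and put $\psi(x)=H_x(x,z(x))-H_x(x,z_0)$. For any $x_0\in J$, with $a=H_x(x_0,\cdot)$, inequality (12) and the choice of $t$ give

$$|\psi(x)-a(z(x))+a(z_0)|\le2\mu|x-x_0|,\qquad |\nabla a(z(x))|\ge\lambda/2\qquad(x\in E'). \tag{16}$$

Let $x<x'$ belong to $E'$. By (15) there is $x_0\in[x,x']$ with $f'(x_0)\le0$. For this $x_0$, (16) gives $\psi(x')-\psi(x)\le2\mu(x'-x)$. Hence the function $\zeta(x)=(3\mu+\lambda)x-\psi(x)$ satisfies

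$$\zeta(x')-\zeta(x)\ge(\mu+\lambda)(x'-x). \tag{17}$$

By the definition of a group and of $t$, its values on $E'$ lie in an interval of length $C\lambda w$.

For dyadic $v\le w$ divide this interval into $w/v$ equal disjoint parts. Call their preimages in $E'$ the *windows of level $v$*. By (17) the windows are linearly ordered, so no point lies in more than three of their closed convex hulls. Each hull has length at most $C\lambda v/(\mu+\lambda)\le Cv$. If $x_0$ is taken in a window, then by (16) the quantity $a(z(x))$ varies on that window by at most $C\lambda v$.

Consider a dyadic square of side $v$ in the $z$-face of $Q$, and a window of level $v/b$. We claim that the points $z(x)$ of this window which lie in the square occupy at most $Cb$ of its $b^2$ subsquares. Let $P$ be the Taylor polynomial of $a$ on the square. Since $v^{r-2}\le\lambda/B$, these points lie in a set

$$\{\,|P-\mathrm{const}|\le C\lambda v/b,\quad |\nabla P|\ge\lambda/4\,\}.$$

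The part of this set where $|P_{z_i}|\ge\lambda/8$ meets each line parallel to the $z_i$-axis in at most $C$ intervals of length at most $Cv/b$. So the set has area at most $Cv^2/b$, and (a) proves the claim.

Now descend from $v=w$ to $v=h$, keeping track of the pairs (window of level $v$, square of side $v$) that contain unserved points. Let $v_0\asymp h(w/h)^{2/r}$ be a dyadic number in $[h,w]$.

From $w$ down to $v_0$ we spend no pieces. By the claim, each pair has at most $Cb^2$ successors.

From $v_0$ down to $h$ we apply Lemma 4, with $\eta=Cv^r$, to the hull of each window and the hulls of its subwindows. The points of one pair have a common model, the Taylor polynomial of $H$. So each pair retains $C$ subwindows and has at most $Cb$ successors. A step costs

$$\preceq(w/v)(v/h)^{r/2}\le(w/v_0)(v_0/h)^{r/2}\asymp(w/h)^{2-2/r}$$

pieces. The number of pairs left at the end is

$$\preceq(w/v_0)^2(v_0/h)\asymp(w/h)^{2-2/r}.$$

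Each of them lies in a box with sides $O(h)$ and needs one piece. ∎

**Theorem 3.** *Let $d\in\{1,2\}$ and $\delta>0$. For all large $M$ and all $(F,g)\in\mathcal K_d$,*

$$D_M\le C_\delta\,M^{-\beta_d+\delta}.$$

*For $r\le d+1$ one may take $\delta=0$.*

**Proof.** Let $q_0(x,y)$ be the root of $g(x,y,q_0)=0$, and put

$$q(x,y,\sigma)=-1+\sigma(1+q_0),\qquad H=S\big(x,y,q(x,y,\sigma)\big).$$

For $d=2$ take $z=(y,\sigma)\in[0,1]^2$. For $d=1$ take $z=y$ and $\sigma=0$. The denominator in (3) is at least $1/A$ here, so $\|H\|_{C^r}\le C$. By the definition of $\mathcal K_d$, the minimum of $H$ is the function $m$ of (3).

Theorem 2 gives a map $\gamma$ with $H(x,\gamma(x))\le m(x)+\varepsilon$ and variation at most $W=C_\delta\varepsilon^{-\nu_d-\delta}$, because a bounded tame function has variation at most $C$. Sample $\gamma$ on a mesh of size $c\varepsilon$ and contract its values slightly toward the center of $Z$. We obtain a step function with values in the interior of $Z$, with no greater variation, along which $H\le m+3\varepsilon$. On $[1-A/M,1]$ replace its $y$-component by $b_1$.

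Let a curve start from $a_1$, move toward the current $y$-value of the step function with $p=\pm1$, and rest whenever it reaches that value. While it moves, its distance from the target decreases at rate at least $M/A$. Hence it moves for a total time at most $C(W+1)/M$, and it ends at $b_1$.

On $[1-A/M,1]$ let it rest with $p=q_0$. On each earlier interval of rest, replace it by a fine zigzag with the same ends, alternating between $p=1$ and $p=q(x,y,\sigma)$, as in the lemma of ([1]). The limiting time fractions are $-g/(g_+-g)$ and $g_+/(g_+-g)$, so the limiting running cost is $H$. Thus

$$\inf I\le\int_0^1m\,dx+3\varepsilon+C(W+1)/M .$$

Take $\varepsilon=M^{-\beta_d}$ and use (4). ∎

Theorems 1 and 3 show how far Krotov's theorem extends, within the classes $\mathcal K_d$, when its admissibility conditions fail. The restriction $0\le y\le1$, absent from ([1]), plays no part in the examples. In (11) we have $S=1$ outside the strip, and the same proof works for unrestricted $y$.

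For large $M$, problem (1), (2) is singularly perturbed. The limits of such problems were studied by Gaitsgory ([8]) and, for one fast variable, by Artstein and Leizarowitz ([9]). Freezing the slow variable on short intervals gives the error $M^{-1/2}$. Han and Jang ([10]) proved that the square-root rate is optimal in the related homogenization problem with Lipschitz dependence on the slow variable. The range $r\le2$ above uses only mollification and the classical polygonal approximation of concave functions, and is included for completeness.

The new results concern $r>2$. Oscillation of the data in $x$ alone suggests the exponent $r/(r+1)$, and Theorem 1 shows that this is false for every $r>2$. For $r=4$ the true exponents are $8/11$ and $28/41$ instead of $4/5$. Since $\beta_2<\beta_1$ for $r>2$, the free slope $q$ in Krotov's $(y,q)$-lines strictly worsens the rate. In the class $\mathcal K_2$ a third derivative of the data does not improve the exponent at all.

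Theorem 2 also concerns the minimum of a smooth family in its own right. Semiconcavity gives the exponent $1/2$ for the number of pieces. Taylor approximation on a uniform grid, the method of Yomdin's theory of semialgebraic complexity ([3,11]), gives $(d+1)/r$. For $r>d+1$ the exact exponent $\nu_d$ is smaller than both.

The arrangement of the points $z_i$ in Lemma 1 adapts Whitney's function that is not constant on a connected set of critical points ([12]). The choice of references in Lemma 4 adapts the alternation argument for Davenport–Schinzel sequences ([7]).

We have not determined whether the factor $M^\delta$ can be removed for $r>d+1$.

## CITED LITERATURE

1. V. F. Krotov, On the absolute minimum of functionals on a set of functions with bounded derivative, *DAN*, **140** (1961).
2. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton, 1970.
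3. Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math., **1834** (2004).
4. Yu. A. Brudnyi, M. I. Ganzburg, *Izv. AN SSSR*, Ser. Mat., **37**, 344 (1973).
5. D. Burguet, A proof of Yomdin–Gromov's algebraic lemma, *Israel J. Math.*, **168**, 291 (2008).
6. G. Binyamini, D. Novikov, The Yomdin–Gromov algebraic lemma revisited, *Arnold Math. J.*, **7**, 419 (2021).
7. M. Sharir, P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge, 1995.
8. V. Gaitsgory, Suboptimization of singularly perturbed control systems, *SIAM J. Control Optim.*, **30**, No. 5 (1992).
9. Z. Artstein, A. Leizarowitz, Singularly perturbed control systems with one-dimensional fast dynamics, *SIAM J. Control Optim.*, **41**, 641 (2002).
10. Y. Han, J. Jang, Rate of convergence in periodic homogenization for convex Hamilton–Jacobi equations with multiscales, arXiv:2303.05738 (2023).
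11. Y. Yomdin, Semialgebraic complexity of functions, *J. Complexity*, **21**, 111 (2005).
12. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1**, 514 (1935).
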